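# Dynamic Regret Guarantees for Non-stationary Stochastic Convex Optimization under $L_{p,q}$ Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-stationary stochastic optimization, a learner follows drifting convex losses on a $d$-dimensional domain using one noisy gradient per round. Chen, Wang and Wang (2019) measured the drift by an $L_{p,q}$ variation $V$ and proved regret $O(TV^{p/(3p+d)})$ for general convex losses. They asked whether this is tight for finite $p$, even when $d=1$. We show that it is not tight for any $d$ or any finite $p$. Up to logarithmic factors, the minimax regret is $TV^{1/3}$ for $d=1$, $TV^{3p/(9p+1)}$ for $d=2$, and $TV^{p/(p+d)}$ for $d\ge 3p^2$. This determines the rate in every dimension for $p=1$, and in all but finitely many dimensions for every other finite $p$. Our algorithm has a parallel in online bilevel optimization: the lag of a long averaging window can be repaired by differences of the current loss between nearby points.

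## 1 Introduction

Stochastic convex optimization minimizes a convex loss from noisy gradients. In pricing, inventory control and learning from data streams, the loss changes while it is being minimized. Besbes, Gur and Zeevi [4] model this by convex losses $f_1,\dots,f_T$ on a convex body $\mathcal X\subset\mathbb R^d$. The learner plays $\mathbf x_t$, observes a noisy gradient of $f_t$ there, and is judged by the *dynamic regret*
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\mathbb E f_t(\mathbf x_t)-\min_{\mathcal X}f_t\Big).$$
If consecutive losses differ by $V$ on average in the supremum norm, the minimax regret has order $TV^{1/3}$ [4].

The supremum norm does not distinguish local changes from global ones. Chen, Wang and Wang [6] therefore introduced
$$\mathrm{Var}_{p,q}=\Big(\frac1T\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|_p^q\Big)^{1/q},$$
with a maximum when $q=\infty$. They found the optimal rates for smooth, strongly convex losses. For general convex losses with $\mathrm{Var}_{p,q}\le V$, they proved that restarted online gradient descent (OGD) has regret $O(TV^{p/(3p+d)})$ [6, Theorem 3.3]. They left the optimal rate open, noting that tightness was unknown even for $d=1$ [6, Section 6]. We know of no later improvement.

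| Regime | Restarted OGD [6] | Our upper bound | Our lower bound | Matching |
|---|---|---|---|---|
| $d=1$ | $3+\frac1p$ | $3$ | $3$ | ✓ |
| $d=2$ | $3+\frac2p$ | $3+\frac1{3p}$ | $3+\frac1{3p}$ | ✓ |
| $d\ge3p^2$ | $3+\frac dp$ | $1+\frac dp$ | $1+\frac dp$ | ✓ |
| $3\le d<3p^2$ | $3+\frac dp$ | $\min\{3+\frac{d-1}p,\,4+\frac dp-\frac d{p^2}\}$ | $\max\{3+\frac{d-1}{3p},\,1+\frac dp\}$ | ✗ |

*Table 1: The exponent $\beta$ in the regret $TV^{1/\beta}$, ignoring logarithms. Smaller $\beta$ means smaller regret. All entries hold for every $q$.*

**Our Contributions.**

- **A negative answer to the tightness question.** We improve the exponent of [6] for every $d$ and every finite $p$ (Theorem 2.3).
- **Minimax rates.** Our lower bounds match for $d\le2$ and for $d\ge3p^2$ (Theorem 3.1). They also show that the rate $TV^{1/3}$ survives for finite $p$ only in dimension one.
- **Window correction across spatial scales.** Nazari et al. [12] avoid window-smoothed regret in online bilevel optimization by adding a two-point correction to a momentum average. We use a ladder of analogous corrections, linking the loss to increasingly smoothed versions of itself. Only the smoothest version needs the longest window.

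## 2 Non-stationary Convex Optimization with Access to a Noisy Gradient Oracle

**Notation.** We scale $\mathcal X$ to have diameter one and normalize Lebesgue measure so that $\mathrm{vol}(\mathcal X)=1$. The norm $\|\cdot\|_p$ is taken on $\mathcal X$, and $|\cdot|$ is Euclidean. Constants $c,C>0$ depend only on $d$ and $\mathcal X$ and may change between lines. The symbol $\lesssim$ hides such constants and an absolute power of $\log(2/V)$. A *dyadic* number is an integer power of two.

**Assumption 2.1.** The losses are convex, 1-Lipschitz and fixed in advance. The feedback is $\mathbf g_t=\nabla f_t(\mathbf x_t)+\boldsymbol\zeta_t$, where $\nabla f_t$ is a measurable choice of subgradient of norm at most one and the $\boldsymbol\zeta_t$ are independent standard Gaussian vectors.

**Assumption 2.2.** $\mathrm{Var}_{p,q}\le V$ for known $p\in[1,\infty)$ and $V\in[1/T,1]$, and some $q\in[1,\infty]$.

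**Windows and their correction.** OGD needs a window of $\varepsilon^{-2}$ rounds to reach accuracy $\varepsilon$. A change of $L_p$ size $\varepsilon^{1+d/p}$ near the minimizer can undo this work. Together these facts give the exponent $3+d/p$.

Nazari et al. [12] write an exponentially weighted window as a momentum recursion and add a correction of the STORM type [8]:
$$\mathbf d_t=\underbrace{\gamma\nabla l_t(\mathbf z_t)+(1-\gamma)\mathbf d_{t-1}}_{\text{window}}+(1-\gamma)\underbrace{\big(\nabla l_t(\mathbf z_t)-\nabla l_t(\mathbf z_{t-1})\big)}_{\text{current loss at two nearby points}}.$$
The correction needs little averaging because its two points are close. We use a similar correction for function values, taking as the second point a random perturbation of the first. The long window then acts on a spatially smoothed loss, which drifts slowly under $L_p$ variation.

**Probes.** A *probe* is a segment $P=[\mathbf a,\mathbf b]\subset\mathcal X$, possibly a single point. For each dyadic $r\le1$, fix a maximal $r$-separated subset of $\mathcal X$, and let $[\mathbf a]_r$ be a nearest point of it to $\mathbf a$. With independent $\tau\sim\mathrm{Unif}[0,1]$ and $\boldsymbol\xi\sim\mathrm{Unif}(\mathcal X)$, put
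$$\mathbf z_0(P)=(1-\tau)\mathbf a+\tau\mathbf b,\qquad \mathbf z_r(P)=(1-r)\big((1-\tau)[\mathbf a]_r+\tau[\mathbf b]_r\big)+r\boldsymbol\xi .$$
Both points lie in $\mathcal X$, and $|\mathbf z_r(P)-\mathbf z_0(P)|\le2r$. Write $f(P)=\mathbb Ef(\mathbf z_0(P))$ and $f^r(P)=\mathbb Ef(\mathbf z_r(P))$. For dyadic $\sigma\le R$, telescoping over dyadic $r$ gives
$$f^\sigma(P)-f^\sigma(Q)=\big[f^R(P)-f^R(Q)\big]+\sum_{\sigma\le r<R}\Big(\big[f^r(P)-f^{2r}(P)\big]-\big[f^r(Q)-f^{2r}(Q)\big]\Big).\tag{1}$$
The first bracket is the *bridge*, of scale $r=R$. The other brackets are *corrections*, of scale $r$. Each is a linear functional $e(f)$ that depends on the probes only through their rounded endpoints.

**Estimating one term.** A *leg* is a random pair $(\mathbf z,\mathbf z')$. To play it, draw the pair, play a uniform point on the segment between its points, and record $Y=\langle\mathbf g_t,\mathbf z-\mathbf z'\rangle$. Integrating the derivative along the segment gives $\mathbb EY=\mathbb E[f_t(\mathbf z)-f_t(\mathbf z')]$.

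Let $\ell$ be a dyadic upper bound on $\mathrm{diam}(P\cup Q)$, and put $\lambda=\max\{\sigma,\ell\}$. Each leg is assigned a nominal length $l$ and a *height* $\omega$, which will bound the cost of playing it.

- A correction has the single leg $(\mathbf z_r(P),\mathbf z_{2r}(P))$, with $l=\omega=r$.
- A bridge has the legs $(\mathbf z_R(P),\mathbf z_0(P))$ and $(\mathbf z_0(Q),\mathbf z_R(Q))$, with $l=\omega=R$, and the leg $(\mathbf z_0(P),\mathbf z_0(Q))$, with $l=\lambda$ and $\omega=\sigma$.

The long leg of a bridge joins the unsmoothed probes, where playing is cheap. The sum of its three legs nevertheless depends only on the smoothed loss.

**Stored estimates.** The algorithm uses (1) at several levels $s$. An *entry* is a term of (1), identified by its kind and rounded endpoints, together with an *index* $\iota=(s,\sigma,\ell,r)$. It stores a number $m$ and a counter $k$, both initially zero.

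In a round in which an entry is *activated*, each of its legs is played with probability $\pi=\varepsilon/(M\omega)$, and
$$k\leftarrow k+1,\qquad m\leftarrow(1-\gamma_k)m+\gamma_kZ,\qquad\gamma_k=\max\{1/k,1/n\}.\tag{2}$$
Here $Z=Y/\pi$ if one of its legs was played, and $Z=0$ otherwise. An entry used several times in a round is activated once, with the legs of its first use. It is *ready* when $k\ge n$.

Entries with a common index are grouped into *tables*. A table is reset once its entries have been activated in $L$ different rounds. The period between resets is a *lifetime*. The parameters are
$$J=\log_2\frac1\varepsilon,\qquad n=\Big\lceil C_*MJ^2\log T_0\cdot\frac{r^3}{\varepsilon\sigma^2}\Big\rceil,\qquad L=\Big\lceil\frac{Nns}{\varepsilon}\Big\rceil.\tag{3}$$
Here $T_0$ is the run length, $C_*$ is a large constant, and $M=CJ^3$ bounds the total number of legs of the entries activated in a round. The number $N$ is specified below.

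**Candidates.** For a convex body $D$ symmetric about the origin, let
$$l_i(D)=\max\{x_i:\mathbf x\in D,\ x_1=\dots=x_{i-1}=0\}.$$
Put $\eta=1/(32(d+1))$ and $\theta=\eta/(48d)$. Given a convex body $S$, order the coordinates so that $S$ has its largest extent in the first. Let $h_i$ be the largest dyadic number at most $\theta\,l_i(S-S)$, and define $G(S)=S\cap\prod_ih_i\mathbb Z$. If $S$ has empty interior, set $G(S)=\emptyset$. Lemma B.3 shows that $|G(S)|\le C$, which justifies the choice of $M$.

The algorithm has three variants.

- **Variant I.** Candidates are the segments of length at least $\eta\ell/32$ with endpoints in $G(S)$. The scale $R$ is the least dyadic number at least $(\sigma\lambda^2)^{1/3}$. Each index has one table, and $N=1$.
- **Variant II** ($d=2$). This is Variant I with one table per index for each square of a grid of side $\lambda$. An entry belongs to the square containing its first rounded endpoint.
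- **Variant III.** Candidates are the points of $G(S)$. We take $R=1$, so the bridge is zero and is dropped. Each index has one table, and $N=\max\{1,r/s\}^{d/p}$.

---

**Algorithm 1: Simultaneous Multiscale Tracking (SMT)**

**Require:** a variant, a dyadic $\varepsilon\le1/64$, and a run length $T_0\ge2$. Fix $S_2=S_1=\mathcal X$. Let $Q_1$ be a diameter of $\mathcal X$ (Variants I, II) or a point of $\mathcal X$ (Variant III).

**For** $t=1$ **to** $T_0$ **do:**

**S1.** For $s=1,\frac12,\dots,64\varepsilon$:

1. Let $\ell$ be the least dyadic number at least $\max\{\mathrm{diam}\,S_{2s},\varepsilon\}$. List the candidates from $G(S_s)$.
2. For each candidate $P$ and $\sigma=1,\frac12,\dots,s/64$, activate the entries of (1) for $(P,Q_s)$. If one is not ready, end S1; this is a *stall*. Otherwise let $E_\sigma(P)$ be the right side of (1) computed from the stored values. Discard $P$ as soon as $E_\sigma(P)>s+5\sigma$.
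3. If no candidate survives, end S1. Otherwise let $Q_{s/2}$ be a survivor minimizing $E_{s/64}$, let $A$ be the convex hull of the survivors' midpoints, and set
$$S_{s/2}=S_s\cap\big(\mathrm{mid}(Q_{s/2})+4(A-A)\big).$$

**S2.** Play at most one leg of an activated entry, each with probability $\varepsilon/(M\omega)$. With the remaining probability, play the midpoint of the last probe $Q_s$ defined.

**S3.** Update all activated entries by (2). Reset the tables whose lifetimes have ended.

---

The probabilities in S2 sum to at most one because $\omega\ge\sigma\ge\varepsilon$.

**Theorem 2.3.** *Suppose Assumptions 2.1 and 2.2 hold, and define*
$$\beta=\begin{cases}3+\frac{d-1}p&\text{for Variant I and any }d,\\[2pt] 3+\frac1{3p}&\text{for Variant II and }d=2,\\[2pt] 1+\frac dp+\big(3-\frac d{p^2}\big)_+&\text{for Variant III and }d\ge2p.\end{cases}$$
*Let $\varepsilon$ be the largest dyadic number at most $V^{1/\beta}/64$. Algorithm 1, restarted every $T_0=\lceil2/V\rceil$ rounds, guarantees*
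$$\mathrm{Reg}_T\lesssim TV^{1/\beta}.$$

The proof is in Appendix C.

**Remark 2.4 (Improvement in every dimension).** Variant I has $\beta<3+d/p$, and the hidden logarithms involve only $1/V$. Hence the bound of [6] is loose by a power of $V$ for every $d$ and every finite $p$.

## 3 Lower Bounds and Minimax Rates

**Theorem 3.1.** *Let $p\in[1,\infty)$ and $V\in[1/T,1]$. For every policy there are losses satisfying Assumption 2.1, with $\|f_{t+1}-f_t\|_p\le V$ for all $t$, such that*
$$\mathrm{Reg}_T\ge c\,T\max\big\{V^{p/(p+d)},\ V^{3p/(9p+d-1)}\big\}.$$
*The losses are differentiable and have unique minimizers at distance at least $c$ from $\partial\mathcal X$.*

The proof is in Appendix D. Combining the two theorems gives the following.

**Corollary 3.2.** *For every $q$, up to factors polylogarithmic in $2/V$, the minimax regret is*
$$TV^{1/3}\ \ (d=1),\qquad TV^{3p/(9p+1)}\ \ (d=2),\qquad TV^{p/(p+d)}\ \ (d\ge3p^2).$$
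*In particular, for $p=1$ it is $TV^{1/3}$, $TV^{3/10}$ and $TV^{1/(d+1)}$ for $d=1$, $d=2$ and $d\ge3$, respectively.*

**Remark 3.3 (Noise is free in high dimension).** The first lower bound holds even if all of $f_t$ is revealed after round $t$. For $d\ge3p^2$, one noisy gradient per round is therefore as useful as full information, up to logarithms.

**Remark 3.4 (The planar exponent).** Suppose the near-optimal points form a long, thin valley. A query at distance $r$ from the valley costs about $r$, so it is affordable in a fraction $\varepsilon/r$ of the rounds. It measures a correction with noise of order $r$, so that correction needs a window of $(r/\varepsilon)^3$ rounds. This beats the usual window $\varepsilon^{-2}$ exactly when $r<\varepsilon^{1/3}$. The same width $\varepsilon^{1/3}$ appears in the algorithm and in the lower bound.

## 4 Conclusion

Correcting a long window by short-range differences improves the known regret under $L_{p,q}$ variation in every dimension. The resulting rates are minimax optimal up to logarithms for $d\le2$ and $d\ge3p^2$. The exact exponent for $3\le d<3p^2$ remains open. Our algorithm needs to know $V$, and its constants grow at least exponentially with $d$. The results concern attainable rates, and we make no claim about practical performance.

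## A Related Work

**Dynamic regret** can be bounded through the path length of comparators [15, 14] or through the variation of the losses [4]. The closest work is [6], whose model we use. That paper converts $L_p$ variation into a bound on the change in optimality gaps and then restarts OGD with a single window. Our lower bound follows the block arguments of [4, 6]. Its additional feature is a perturbation that can be detected quickly only through expensive queries.

**Window smoothing** was introduced for nonconvex regret in [11]; see [10] for a recent alternative. The window-plus-correction design and the simultaneous update of all estimates resemble those of [12], whose momentum form of the window we use in (2), and the correction itself goes back to recursive variance reduction [8]. The bounds in [12] concern stationarity of smooth bilevel problems. Our proofs do not use them.

**Multiscale estimation.** Telescoping across resolutions underlies multilevel Monte Carlo [9] and algorithmic chaining [5]. Estimating a function difference from a gradient at a random point of a segment is used in [7]. Comparing points at successively finer accuracies follows [1], and exploring costly actions at reduced rates is familiar from [2]. The rounding in Lemma B.3 is of Babai's type [3].

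## B Additional Preliminaries and Notation

For a convex 1-Lipschitz $f$ with minimizer $\mathbf x^*$, write
$$F=f-\min f,\qquad K_h=\{\mathbf x\in\mathcal X:F(\mathbf x)\le h\},\qquad D_h=K_h-K_h.$$

**Lemma B.1.** *For $\kappa\ge1$, $K_{\kappa h}\subset\mathbf x^*+\kappa(K_h-\mathbf x^*)$. For $h\le1$, the set $K_h$ contains a ball of radius $ch$, has diameter at least $h$, and has volume at least $h^d$.*

*Proof.* The first claim is convexity. Since $K_1=\mathcal X$, it gives $K_h\supset\mathbf x^*+h(\mathcal X-\mathbf x^*)$, which implies the rest. ∎

**Lemma B.2.** *Let $A\subset A'$ be convex bodies.*

*(a) If $\mathbf c$ is the centroid of $A$, then $\mathbf c+\frac1{d+1}(A-A)\subset A$.*

*(b) $A'-A'\subset d\,\frac{\mathrm{vol}A'}{\mathrm{vol}A}\,(A-A)$.*

*Proof.* Part (a) follows from Minkowski's inclusion $-(A-\mathbf c)\subset d(A-\mathbf c)$ [13].

For (b), fix a direction. The radial function of $A-A$ in that direction is the length of the longest parallel chord of $A$. The volume of a convex body is at most this length times the area of its projection along the direction. It is at least $1/d$ times that product, because the Steiner symmetrization contains the corresponding double cone. Apply the upper bound to $A$ and the lower bound to $A'$. ∎

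**Lemma B.3.** *Let $D$ be a convex body symmetric about the origin, and let $\Lambda=\prod_ih_i\mathbb Z$.*

*(a) If $h_i\le\theta\,l_i(D)$ for all $i$, every translate of $d\theta D$ meets $\Lambda$.*

*(b) If $h_i\ge\theta'l_i(D)$ for all $i$, every translate of $\kappa D$ contains at most $(1+2\kappa/\theta')^d$ points of $\Lambda$.*

*Proof.* (a) Let $\mathbf b_i\in D$ attain $l_i(D)$. Starting from the center, add for $i=1,\dots,d$ a multiple $c_i\mathbf b_i$, with $c_i\in[0,\theta]$, that moves coordinate $i$ into $h_i\mathbb Z$. Earlier coordinates do not change.

(b) Two points of the translate that agree in their first $i-1$ coordinates differ by at most $2\kappa\,l_i(D)$ in coordinate $i$. ∎

**Lemma B.4 (Stability of level sets).** *Let $f,f'$ be convex and 1-Lipschitz, let $0<h\le1$, and suppose*
$$\|f'-f\|_p\le\delta(h):=\frac{16^{-d}}{32}\,h\,(\mathrm{vol}K_h)^{1/p}.$$
*Then the sets $K'_h,D'_h$ of $f'$ satisfy $cD_h\subset D_h'\subset CD_h$ and $K_h'\subset\mathbf x^*+CD_h$.*

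*Proof.* Put $v=\mathrm{vol}K_h$, $g=f'-\min f$ and $B=\{|f'-f|>h/8\}$. Markov's inequality gives $\mathrm{vol}B\le16^{-d}v/4$. The convex set $A=K_{h/8}\cap\{g\le h/4\}$ contains $K_{h/8}\setminus B$. Hence $\mathrm{vol}A\ge8^{-d}v/2$, and in particular $\min g\le h/4$.

Suppose $g(\mathbf x')<-h$ for some $\mathbf x'$. Then $g<-3h/8$ on $(\mathbf x'+A)/2$, so this set lies in $B$. Its volume is at least $16^{-d}v/2$, a contradiction. Thus $\min g\ge-h$.

It follows that $A\subset K_h\cap K'_{2h}$ and $K'_{h/2}\subset\{g\le3h/4\}\subset K_h\cup B$. By Lemma B.1, $\mathrm{vol}K'_{2h}\le2\cdot4^dv$. Lemma B.2(b) now places both $D_h$ and $D'_{2h}$ between $A-A$ and $C(A-A)$. Finally, $D'_h\subset D'_{2h}\subset2D'_h$ and $K'_h\subset A+D'_{2h}$. ∎

From now on, "entry" means an entry that the algorithm can activate.

**Lemma B.5.** *Let $e$ be an entry with index $(s,\sigma,\ell,r)$. Put $\lambda'=\lambda$ in Variants I and II, and $\lambda'=r$ in Variant III. Let $B_e$ be the ball of radius $C\lambda'$ about the first rounded endpoint of $e$. Then, for every $g$,*
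$$|e(g)|\le C(\lambda'r^{d-1})^{-1/p}\,\|g\mathbf 1_{B_e}\|_p .$$

*Proof.* Given $\tau$, the point $\mathbf z_r(P)$ has density $r^{-d}$ on a set of diameter $r$. If $|\mathbf a-\mathbf b|\ge4r$, a fixed point belongs to that set for at most a fraction $4r/|\mathbf a-\mathbf b|$ of the values of $\tau$. So in all cases $\mathbf z_r(P)$ has density at most $4/(\max\{|\mathbf a-\mathbf b|,r\}\,r^{d-1})$.

In Variants I and II, the sets $S_s$ are nested, so $\ell$ does not increase during S1. Both $P$ and $Q_s$ therefore lie in $S_{2s}$ and have length at least $\eta\ell/32$. Also $\sigma\le r\le\lambda$.

Thus, in every variant, both distributions defining $e$ are supported in $B_e$ and have density at most $C/(\lambda'r^{d-1})$. Apply $|\mathbb Eg|\le(\mathbb E|g|^p)^{1/p}$ to each. ∎

## C Proof of Regret Bounds for Simultaneous Multiscale Tracking (SMT)

**Proof Roadmap.** We analyze one run of $T_0$ rounds, with total variation $W=\sum_t\|\Delta_t\|_p$, where $\Delta_t=f_{t+1}-f_t$. Lemmas C.1 and C.2 control the noise and the lag of the stored estimates. Lemmas C.3 and C.4 bound the loss in a round by the lag and the level at which S1 ends. Lemmas C.5 and C.6 count stalls. We then evaluate these bounds for each variant.

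### C.1 Bounds on the Estimation Error

Suppose an entry $e$ is activated in rounds $t_1<t_2<\cdots$ of a lifetime. Activations are determined before the play, so the $i$-th input $Z_i$ of (2) has conditional mean $e(f_{t_i})$. After $k$ activations,
$$m=\sum_{i\le k}w_{ki}Z_i,\qquad w_{ki}=\gamma_i\prod_{j=i+1}^k(1-\gamma_j).$$
The weights sum to one, and each is at most $1/n$ once $k\ge n$. Put $\bar m=\sum_iw_{ki}\,e(f_{t_i})$. Call a round *accurate* if every ready entry activated in it satisfies $|m-\bar m|\le\sigma/(4J+2)$ at the start of the round.

**Lemma C.1.** *If $C_*$ is large enough, all rounds are accurate with probability at least $1-2M/T_0$.*

*Proof.* Every leg of an entry of scale $r$ has length at most $6l$, where $l\ge\sigma$ and $l^2\omega\le r^3$. Hence $|Y|\le6l(1+|\zeta|)$ for a standard Gaussian $\zeta$, and
$$\pi/l\ge u_0:=\frac{\varepsilon\sigma}{Mr^3},\qquad l^2/\pi\le\frac{Mr^3}{\varepsilon}.$$
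At most one leg is played. For $|u|\le u_0$, the inequality $e^x\le1+x+x^2e^{|x|}$ therefore gives, conditionally on the past,
$$\mathbb E\,e^{u(Z-\mathbb EZ)}\le\exp(Cu^2Mr^3/\varepsilon).$$

Number the pairs (entry, lifetime) in order of first activation. There are at most $MT_0$ of them. Fix one number and fix $k\in[n,T_0]$. The weights $w_{ki}$ are then assigned to rounds predictably.

Take $v=4(4J+2)\log T_0/\sigma$. By (3), $v/n\le u_0$ and $Cv^2Mr^3/(\varepsilon n)\le\log T_0$. Use the exponential supermartingale with $u=\pm vw_{ki}$, together with $\sum_iw_{ki}^2\le1/n$. The probability that activation $k$ occurs and leaves $|m-\bar m|>\sigma/(4J+2)$ is at most $2T_0^{-3}$. A union bound finishes the proof. ∎

Let $b_t$ be the largest *lag* $|\bar m-e(f_t)|$ among ready entries activated in round $t$, or zero if there are none. For an index $\iota$, let $\mathsf B_\iota$ be any number such that
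$$n\sum_{e\in\mathcal E}|e(g)|\le\mathsf B_\iota\|g\|_p\tag{4}$$
for all $g$ and all sets $\mathcal E$ of entries of index $\iota$ with at most $ML/n$ entries in each table.

**Lemma C.2.** *On every sample path, $\sum_tb_t\le W\sum_\iota\mathsf B_\iota$.*

*Proof.* Consider the lag of $e$ in round $t_{k+1}$. An increment $\Delta_t$ with $t_j\le t<t_{j+1}$ and $j\le k$ contributes at most $|e(\Delta_t)|$ times
$$\sum_{i\le j}w_{ki}=\prod_{i=j+1}^k(1-\gamma_i)\le(1-1/n)^{k-j}.$$
Summed over $k$, its contribution is at most $n|e(\Delta_t)|$. Only entries that become ready in the current lifetime are charged, and each table has at most $ML/n$ of them. Apply (4) to each $\Delta_t$. ∎

### C.2 Bounds on the Loss in One Round

Fix an accurate round $t$. Let $F,K_h,D_h$ refer to $f_t$, and put $\rho=(4J+2)b_t$. The sum (1) has at most $2J+1$ terms, and $|f^\sigma(P)-f(P)|\le2\sigma$. Hence every computed comparison satisfies
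$$\big|E_\sigma(P)-(F(P)-F(Q_s))\big|\le5\max\{\sigma,\rho\}.\tag{5}$$
Consider the invariant
$$F(Q_s)\le s,\qquad K_s\subset S_s,\qquad S_s-S_s\subset48D_s.\tag{$\mathrm I_s$}$$
It holds for $s=1$, and its two inclusions also hold for $s=2$.

**Lemma C.3.** *If S1 processes a level $s\ge64\rho$, then $(\mathrm I_s)$ holds and*
$$\ell/192\le\mathrm{diam}K_s\le\ell.\tag{6}$$
*Unless S1 stalls at this level, some candidate survives and $(\mathrm I_{s/2})$ holds.*

*Proof.* We use induction, so assume $(\mathrm I_s)$ and the inclusions in $(\mathrm I_{2s})$. They give $s\le\mathrm{diam}K_s\le\mathrm{diam}S_{2s}\le96\,\mathrm{diam}K_s$, which implies (6).

*Existence of candidates.* Suppose $\mathbf y+8\eta D_s\subset K_s$. We claim that some candidate lies in $\mathbf y+8\eta D_s$ and has its midpoint in $\mathbf y+\eta D_s$.

By Lemma B.3(a), every translate of $\eta D_s$ meets the grid. This proves the claim for Variant III. For the other variants, choose $\mathbf u\in D_s$ with $|\mathbf u|=\mathrm{diam}K_s$, and round $\mathbf y\pm4\eta\mathbf u$ to the grid. The resulting endpoints lie in $\mathbf y+5\eta D_s\subset S_s$, and their midpoint lies in $\mathbf y+\eta D_s$. Their distance is at least $6\eta\,\mathrm{diam}K_s\ge\eta\ell/32$, as required.

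*Survivors.* Every $\sigma$ used at this level is at least $\rho$. By (5), each candidate contained in $K_s$ survives, and each survivor has $F(P)\le2s+10s/64\le3s$. Jensen's inequality then gives $A\subset K_{3s}$.

*The next probe.* Let $\mathbf c$ be the centroid of $K_s$, so that $\mathbf c+32\eta D_s\subset K_s$ by Lemma B.2(a). For $\mathbf y=(3\mathbf x^*+\mathbf c)/4$ we have $\mathbf y+8\eta D_s\subset K_{s/4}$. Thus some survivor lies in $K_{s/4}$, and (5) yields $F(Q_{s/2})\le s/4+10s/64\le s/2$.

*The next set.* Apply the claim to every $\mathbf y\in(K_s+\mathbf c)/2$. This gives $(K_s+\mathbf c)/2\subset A+\eta D_s$, and so $\frac12D_s\subset(A-A)+2\eta D_s$. Comparing support functions, $D_s\subset4(A-A)$. Since $\mathrm{mid}(Q_{s/2})\in K_{s/2}$, we obtain $K_{s/2}\subset S_{s/2}$. Finally,
$$S_{s/2}-S_{s/2}\subset8(A-A)\subset8D_{3s}\subset48D_{s/2}.\qquad∎$$

**Lemma C.4.** *Let $Q_{s_t}$ be the last probe defined in an accurate round $t$. Then*
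$$\mathbb E[F(\mathbf x_t)\mid\text{past}]\le s_t+C\varepsilon+CJ\rho.$$

*Proof.* By Lemma C.3, $F(Q_s)\le s$ down to and including the first level below $64\rho$. By (5), each further level increases $F(Q_s)$ by at most $s+10\rho\le74\rho$. Hence $F(Q_s)\le s+CJ\rho$ at every level reached. By Jensen's inequality, this also bounds the cost of playing the midpoint.

A candidate examined at accuracy $\sigma<1$ survived accuracy $2\sigma$. Since $s\le64\sigma$, (5) gives $F(P)\le C(\sigma+J\rho)$. The same bound is trivial for $\sigma=1$.

By convexity, the long leg of a bridge has expected cost at most $F(P)+F(Q_s)$. Every other leg stays within $4\omega$ of $\mathbf z_0(P)$ or $\mathbf z_0(Q_s)$. So each leg has expected cost at most $C(\omega+J\rho)$. Multiply by $\varepsilon/(M\omega)$ and sum over at most $M$ legs. ∎

### C.3 Bounds on the Number of Stalls

Let $\Gamma_t(s)$ be the union of $G(S)$ over all convex bodies $S$ with $K_s\subset S$ and $S-S\subset96D_s$, where the level sets are those of $f_t$. For $s=1$, add the endpoints of $Q_1$.

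Call an entry of index $(s,\sigma,\ell,r)$ *regular at $t$* if (6) holds for $f_t$ and the entry arises from probes with endpoints in $\Gamma_t(s)$. This notion does not depend on the random choices of the algorithm. By Lemma C.3, if round $t$ is accurate and $s_t\ge64\max\{\rho,\varepsilon\}$, then S1 stalled at level $s_t$ on a regular entry.

For $h\in[s,1]$, call a round $t'$ *$h$-close to $t$* if $\|f_{t'}-f_t\|_p\le\delta_t(h)$, where $\delta_t$ is the radius in Lemma B.4 for $f_t$. For a fixed index, let $\mathcal E_t(h)$ be the set of entries that are regular at some round $h$-close to $t$.

**Lemma C.5.** *If $t'$ is $h$-close to $t$, then $\Gamma_{t'}(s)$ and all the bodies $S$ defining it lie in $\mathbf x^*+CD_h$, where $\mathbf x^*$ and $D_h$ belong to $f_t$. Moreover, $|\mathcal E_t(s)|\le C$.*

*Proof.* Use primes for $f_{t'}$. Each such $S$ lies in $K'_s+96D'_s\subset K'_h+96D'_h$, so the first claim follows from Lemma B.4.

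If $h=s$, the same lemma gives $S-S\supset cD_s$. Fix a coordinate order. The spacings of the grids that use this order are dyadic and at least $c\,l_i(D_s)$, so these grids are all contained in a single grid with that property. By Lemma B.3(b), there are at most $C$ possible endpoints in total. An entry of a given index is determined by its kind and at most four endpoints. ∎

**Lemma C.6.** *Fix an index $\iota$ and a number $\mathsf A_\iota$. Suppose that for every round $t$ having a regular entry of index $\iota$, there is $h\in[s,1]$ such that $\mathcal E_t(h)$ has at most $CN$ entries in each table and*
$$s\,n\,|\mathcal E_t(h)|\le\mathsf A_\iota\,\delta_t(h).\tag{7}$$
*Then the number of stalls on regular entries of index $\iota$, multiplied by $s$, is at most $\mathsf A_\iota(1+W)+CM\varepsilon T_0$.*

*Proof.* Form epochs greedily. An epoch starts at the first uncovered round $t$ having a regular entry of index $\iota$. It ends just before the first later round that is not $h$-close to $t$. Every epoch except possibly the last uses up more than $\delta_t(h)$ of the variation, and $\delta_t(h)\le1$. So the radii of the epochs sum to at most $1+W$.

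An entry causes at most $n$ stalls per lifetime, since each stall activates it. Within an epoch it therefore causes at most $n$ stalls, plus $n$ for each reset of its table during that epoch. Over the whole run, the tables of index $\iota$ are reset at most $MT_0/L$ times. Thus the number of stalls is at most
$$n\sum_{\text{epochs}}|\mathcal E_t(h)|+n\cdot CN\cdot MT_0/L.$$
Multiply by $s$ and use (7) and (3). ∎

### C.4 Proof of Theorem 2.3

There are at most $(J+1)^4$ indices, and an inaccurate round costs at most one. Lemmas C.1–C.6 therefore give
$$\mathrm{Reg}_{T_0}\lesssim\varepsilon T_0+(1+W)\Big(1+\max_\iota(\mathsf A_\iota+\mathsf B_\iota)\Big).\tag{8}$$
We show that one can take $\mathsf A_\iota,\mathsf B_\iota\lesssim\varepsilon^{1-\beta}$. All of $s,\sigma,\ell,r$ lie in $[\varepsilon,1]$, and $s\le64\sigma$. In Variants I and II,
$$r\le2(\sigma\lambda^2)^{1/3},\qquad n\lesssim\frac{r^3}{\varepsilon\sigma^2},\qquad L\lesssim\frac{r^3}{\varepsilon^2\sigma}.\tag{9}$$

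**Bounding Variant I.** There is one table, so Lemma B.5 and (9) give
$$\mathsf B_\iota\lesssim L(\lambda r^{d-1})^{-1/p}\lesssim\varepsilon^{-2}\lambda^{2-1/p}r^{-(d-1)/p}\le\varepsilon^{-2-(d-1)/p}.$$
For the stalls take $h=s$, so that $|\mathcal E_t(s)|\le C$. The set $K_s$ contains a ball of radius $cs$ and has diameter at least $\ell/192$. Hence $\mathrm{vol}K_s\ge c\ell s^{d-1}$, and
$$\mathsf A_\iota\lesssim n(\ell s^{d-1})^{-1/p}\lesssim\frac{\lambda^2}{\varepsilon\sigma\ell}\,s^{-(d-1)/p}\le\varepsilon^{-2-(d-1)/p}.$$
The last step uses $\lambda^2/(\sigma\ell)=\max\{\ell/\sigma,\sigma/\ell\}\le1/\varepsilon$.

**Bounding Variant II.** There are at most $C\lambda^{-2}$ tables. The balls $B_e$ of one table lie in a constant-factor enlargement of its square, and these enlargements have bounded overlap. Lemma B.5, Hölder's inequality over the squares, and (9) give
$$\mathsf B_\iota\lesssim L\,(\lambda r)^{-1/p}\lambda^{-2(1-1/p)}\lesssim\varepsilon^{-2}(\lambda/\sigma)^{1/(3p)}\le\varepsilon^{-2-1/(3p)}.$$

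For the stalls, we find $h$ such that
$$\mathrm{vol}K_h\ge c\ell r,\qquad|\mathcal E_t(h)|\le Ch/s,\qquad\mathcal E_t(h)\text{ has at most }C\text{ entries per table}.\tag{10}$$
The area of a planar convex body is at least half its diameter times its minimal width. So if $K_s$ has width at least $r$, then $h=s$ satisfies (10), by (6) and Lemma C.5.

Otherwise, let $h\in[s,1]$ be the largest dyadic number for which $K_h$ has width at most $r$. That width is at least $cr$. This follows from Lemma B.1 if $h<1$, and from $K_1=\mathcal X$ if $h=1$. The volume bound in (10) follows.

The set $\mathbf x^*+CD_h$ lies in a strip of width $Cr\le C\lambda$. By Lemma B.1 and (6), its diameter is at most $C(h/s)\lambda$. By Lemma C.5, $\mathcal E_t(h)$ therefore meets at most $Ch/s$ tables.

It remains to count entries in one table. Their unrounded endpoints lie within $C\lambda$ of its square. Let $C_1$ be a large constant.

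- If $\lambda\le C_1r$, these endpoints have at most $C$ roundings at the scales $r$ and $2r$.
- If $\lambda>C_1r$, then $\lambda=\ell$. Each relevant body $S$ lies in the strip and has diameter at least $\ell/192$. Its extent in its leading coordinate is at least $\mathrm{diam}S/\sqrt2$. For large $C_1$, the unit direction of the strip thus has a component of size at least $1/2$ in that coordinate. The leading coordinates of points of $G(S)$ are multiples of a dyadic number at least $c\ell$. So, apart from the two endpoints of $Q_1$, the endpoints near the square lie on at most $C$ axis-parallel lines, each crossing the strip in length at most $Cr$. Again there are at most $C$ roundings.

This proves (10). Hence (7) holds with
$$\mathsf A_\iota\lesssim n(\ell r)^{-1/p}\lesssim\frac{\lambda^2}{\varepsilon\sigma}\big(\ell\,\sigma^{1/3}\lambda^{2/3}\big)^{-1/p}.$$
The last expression is at most $\varepsilon^{-2-1/(3p)}$ when $\lambda=\ell$, and at most $\varepsilon^{-2}$ when $\lambda=\sigma$.

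**Bounding Variant III.** Put $\mu=\max\{1,r/s\}$. Then $N=\mu^{d/p}$, $\mu s/64\le r\le\mu s$, and $n\lesssim\mu^3s/\varepsilon$. Define
$$\Xi=n\,s^{-d/p}N^{-1/p}=n\,(\mu s)^{-d/p}N^{1-1/p}.$$
An entry is a pair $([\mathbf a]_r,[\mathbf a]_{2r})$. At most $C$ entries share a first point, and the first points are $r$-separated, so the balls $B_e$ have bounded overlap. Lemma B.5 and Hölder's inequality give
$$\mathsf B_\iota\lesssim n\,r^{-d/p}(Ns/\varepsilon)^{1-1/p}\lesssim(s/\varepsilon)\,\Xi.$$

For the stalls there are two cases.

- If $\mathrm{vol}K_s\ge Ns^d$, take $h=s$. Then $|\mathcal E_t(s)|\le C$, and (7) holds with $\mathsf A_\iota=C\Xi$.
- Otherwise take $h=\mu s$ and $U=\mathrm{vol}K_h/h^d$. Lemma B.1 gives $1\le U\le\mathrm{vol}K_s/s^d<N$. The body $D_h$ contains a ball of radius $ch$ about the origin, and $\mathrm{vol}D_h\le CUh^d$ by Lemma B.2(a). A packing argument and Lemma C.5 give $|\mathcal E_t(h)|\le CU\le CN$. Therefore
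$$\frac{sn|\mathcal E_t(h)|}{\delta_t(h)}\le Cn\,h^{-d/p}U^{1-1/p}\le C\Xi.$$

Since $d\ge2p$, $s\ge\varepsilon$ and $1\le\mu\le1/\varepsilon$,
$$\mathsf A_\iota+\mathsf B_\iota\lesssim\mu^{3-d/p^2}(s/\varepsilon)^2s^{-d/p}\le\varepsilon^{-d/p-(3-d/p^2)_+}.$$

**Combining the runs.** In every variant, (8) becomes
$$\mathrm{Reg}_{T_0}\lesssim\varepsilon T_0+\varepsilon^{1-\beta}(1+W).$$
Pad the last run by repeating $f_T$. There are at most $2TV$ runs. By Hölder's inequality, their variations $W$ sum to at most $TV$ for every $q\ge1$. Hence
$$\mathrm{Reg}_T\lesssim\varepsilon T+\varepsilon^{1-\beta}TV.$$
The choice $V^{1/\beta}/128<\varepsilon\le V^{1/\beta}/64$, together with $\beta\le d+4$, gives $\mathrm{Reg}_T\lesssim TV^{1/\beta}$. ∎

## D Proof of the Lower Bounds (Theorem 3.1)

**Proof Roadmap.** The first construction moves a sharp minimum at random in every round. The second slowly tilts the floor of a thin valley. Each is a distribution over loss sequences, so a bound on the average regret yields a fixed hard sequence. We place the origin at the center of a largest ball inside $\mathcal X$.

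### D.1 A Moving Sharp Minimum

Let $\psi$ be smooth and supported in the unit ball, with $\nabla\psi(0)\ne0$. Scale it down until
$$\phi_\pm(\mathbf x)=\sqrt{1+|\mathbf x|^2}\pm\psi(\mathbf x)$$
are strictly convex and 2-Lipschitz. Their minimizers lie in the unit ball. The minimizers are distinct: a common one would minimize $\phi_++\phi_-$ and so equal $0$, which contradicts $\nabla\psi(0)\neq0$. By coercivity, $\sum_\pm(\phi_\pm-\min\phi_\pm)\ge c$ everywhere.

Let $f_t(\mathbf x)=\frac\varepsilon2\phi_\pm(\mathbf x/\varepsilon)$, with independent fair signs. Then $\|f_{t+1}-f_t\|_p\le C\varepsilon^{1+d/p}$, which is at most $V$ for $\varepsilon=cV^{p/(p+d)}$ with $c$ small. Since $\mathbf x_t$ is independent of the current sign, each round has expected regret at least $c\varepsilon$. This proves the first bound.

### D.2 A Tilting Valley

Write $\mathbf x=(u,\mathbf y)\in\mathbb R\times\mathbb R^{d-1}$, with $\mathbf y=0$ if $d=1$. Let $\varepsilon$ be small and $R=\varepsilon^{1/3}$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,\frac12]$ and to zero on $[1,\infty)$. For $|\alpha|\le\alpha_0$, where $\alpha_0$ is a small constant, define
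$$\Phi_\alpha(u,\mathbf y)=\varepsilon u^2+\sqrt{R^2+|\mathbf y|^2}+\alpha\varepsilon u\,\chi(|\mathbf y|/R).$$

**Convexity.** On $\{|\mathbf y|\le R\}$, the first two terms have Hessian at least $\mathrm{diag}(2\varepsilon,\,2^{-3/2}R^{-1}I)$. The Hessian of the last term has zero $uu$ entry, a mixed block of norm $O(\alpha_0\varepsilon/R)$, and a $\mathbf{yy}$ block of norm $O(\alpha_0\varepsilon/R^2)$. Since $\varepsilon\le R$, these norms are $O(\alpha_0\sqrt{\varepsilon/R})$ and $O(\alpha_0/R)$. The last term vanishes for $|\mathbf y|\ge R$. Thus, for small $\alpha_0$, the function $\Phi_\alpha$ is strictly convex and 4-Lipschitz on $\mathcal X$. Its minimizer is $(-\alpha/2,0)$.

**Cost and information.** Call a point *inner* if $|\mathbf y|\le R/2$, and *outer* otherwise.

- At inner points, $\Phi_\alpha-\min\Phi_\alpha\ge\varepsilon(u+\alpha/2)^2$ and $|\nabla\Phi_\alpha-\nabla\Phi_{-\alpha}|\le C\varepsilon$.
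- At outer points, $\Phi_\alpha-\min\Phi_\alpha\ge(\frac{\sqrt5}2-1)R-\alpha_0\varepsilon\ge R/10$ and $|\nabla\Phi_\alpha-\nabla\Phi_{-\alpha}|\le C\varepsilon/R$.

**The sequence.** Let $n$ be a multiple of four in $[c_1\varepsilon^{-2}/2,\,c_1\varepsilon^{-2}]$, where $c_1$ is a small constant. Split time into blocks of length $n$, each with an independent fair sign. In round $j$ of a block, use $\frac14\Phi_{\pm\alpha_j}$, where
$$\alpha_j=2\alpha_0\min\{j,n-j\}/n.$$
Use $\frac14\Phi_0$ in any leftover rounds. Then
$$\|f_{t+1}-f_t\|_p\le C\,\frac\varepsilon n\,R^{(d-1)/p}\le C\varepsilon^{3+(d-1)/(3p)}.$$
This is at most $V$ for $\varepsilon=cV^{3p/(9p+d-1)}$, with $c$ small in terms of $c_1$.

Since $V\ge1/T$, we have $n\le CT^{2/3}$. So $n\le T$ unless $T$ is bounded by a constant, in which case Section D.1 already proves the theorem.

**Regret in a block.** Condition on the history before the block, and let $\mathbb P_\pm$ be the laws of the block under the two signs. If the expected number of outer plays under $\mathbb P_+$ is at least $\varepsilon n/R$, then the regret under $\mathbb P_+$ is at least $\varepsilon n/40$.

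Otherwise, the chain rule for Gaussian observations gives
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le C\Big(n\varepsilon^2+\frac{\varepsilon n}R\cdot\frac{\varepsilon^2}{R^2}\Big)=2Cn\varepsilon^2\le\frac12 .$$
By Pinsker's inequality, the total variation distance is at most $\frac12$. In at least $n/2$ rounds we have $\alpha_j\ge\alpha_0/2$. In those rounds the optimality gaps under the two signs sum to at least $c\varepsilon$ at every point, so the two expected gaps sum to at least $c\varepsilon/2$.

In both cases the block has average regret at least $c\varepsilon n$. Summing over the $\lfloor T/n\rfloor$ blocks gives $\mathrm{Reg}_T\ge c\varepsilon T$, which is the second bound. ∎
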